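# Three Variables Suffice: PLS-Completeness and Universality for Stationary Points of Sums of Sinusoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that finding an $\epsilon$-stationary point of an explicitly listed sum of sinusoids is PLS-complete in every **fixed** dimension $d\ge3$. The input consists of amplitudes, frequencies and $\epsilon$, written in binary. It contains no circuit and carries no promise. The objective is entire, and its derivatives of **all** orders are bounded by one. We also show that sums of sinusoids in $2k+1$ variables simulate every efficiently computable smooth periodic or box-constrained objective in $k$ variables. Consequently, finding their approximate KKT points on a box is CLS-complete in every fixed dimension $d\ge5$.

## 1 Introduction

For a bounded function with Lipschitz gradient, gradient descent finds a point with $\|\nabla f(x)\|\le\epsilon$ in time polynomial in $1/\epsilon$. A dependence polynomial in $\log(1/\epsilon)$ is unlikely: Hollender & Zampetakis (2025) prove that the task is PLS-complete, even in the plane. Kontogiannis et al. (2024) obtain hardness with a Lipschitz Hessian. Anonymous (2026), our starting point, reaches every fixed finite order of smoothness.

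**Why remove the evaluator?** In these results the objective is a program that calls an arbitrary Boolean circuit. Its smoothness is a promise, and it is assembled from exponentially many polynomial pieces. The hardness might therefore be an artifact of the representation, absent for analytic objectives given by a formula. Fixed dimension makes this plausible, since real algebraic geometry then handles dense polynomials in polynomial time.

**Why is first order the demanding case?** A first-order algorithm may return a minimum, a saddle or a maximum. A reduction must make every one of them encode a solution. Oscillating terms readily create unwanted stationary points. They are also poor at drawing the thin valleys of known hard instances: the supremum of a sum of $m$ sinusoids is at most $\sqrt{2m}$ times its root mean square. This leads to our question.

*In fixed dimension, is first-order stationarity hard for an explicit analytic objective?*

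### 1.1 Our Contributions

1. **PLS-completeness in three variables.** Theorem 3.1 answers the question affirmatively for sums of sinusoids in every fixed dimension $d\ge3$. A single hard family has unit derivative bounds at all orders, and these bounds can be read off the input. Dimension one takes polynomial time. In dimension two we prove hardness for a quotient of two sums, and leave a single sum open.
2. **A gap between information and computation.** A polynomial number of exact gradient queries, independent of $\epsilon$, determines the whole gradient field of a hard instance. The same instances arise as training losses of one sinusoidal neuron with three weights (Corollary 3.4).
3. **Universality.** Theorem 4.1 converts an arbitrary polynomial-time evaluator in $k$ variables into a sum of sinusoids in $2k+1$ variables without creating spurious stationary points. This gives an explicit CLS-complete problem in five variables.

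| Reference | Objective | Dimension | Smoothness | Complete for |
|---|---|---|---|---|
| Hollender & Zampetakis (2025) | program | $2$ | order 1, promised | PLS |
| Kontogiannis et al. (2024) | program | $2$ | order 2, promised | PLS |
| Anonymous (2026) | program | $2$ | fixed order, promised | PLS |
| **Theorem 3.1** | sum of sinusoids | $3$ | all orders, syntactic | PLS |
| Fearnley et al. (2022) | circuit, on a box | $2$ | order 1, promised | CLS |
| Fearnley et al. (2024) | quadratic, on a box | growing | all orders, syntactic | CLS |
| **Corollary 4.2** | sum of sinusoids, on a box | $5$ | all orders, syntactic | CLS |

Table 1: Completeness results for stationary and KKT points, with accuracy given in binary.

### 1.2 Related work

**Explicit objectives.** Babichenko & Rubinstein (2021) and Fearnley et al. (2024) prove CLS-completeness for polynomials. Ahmadi & Hall (2026) prove hardness of approximating their critical points. Koh et al. (2026) prove NP-hardness of approaching an exact local minimizer of a trigonometric polynomial. All of these let the dimension grow. In one variable, Plaisted (1984) encodes satisfiability in sparse polynomials, and Bittel & Kliesch (2021) prove NP-hardness of globally minimizing a sum of sinusoids. Those results concern global properties. To our knowledge, no earlier work proves hardness of first-order stationarity for such sums in fixed dimension. For fixed-dimensional query complexity, see Anonymous (2026) and Ou et al. (2026).

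**Techniques.** Paired valleys and ridges come from Fearnley et al. (2022) and Hollender & Zampetakis (2025). We give a different arrangement, organized as a one-parameter family of univariate functions in the spirit of Cerf (1970). We use the rational approximation of the sign function due to Newman (1964), combining quotients as in Beigel et al. (1995). Storing bits in separated digits of one number is classical (Siegelmann & Sontag, 1995), and the use of residues modulo small primes goes back to Plaisted. The polynomial reductions above enforce gates by penalties, using new variables for each gate. Our simulation enforces an entire circuit with one variable.

## 2 Preliminaries

Norms are Euclidean, or operator norms for tensors. We write $[E]$ for the indicator of a statement $E$.

**Definition 2.1 (Sums of sinusoids).** A *sum* on $\mathbb R^d$ is a function
$$f(x)=\sum_{k=1}^m\big(a_k\cos2\pi\langle\omega_k,x\rangle+b_k\sin2\pi\langle\omega_k,x\rangle\big),$$
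given by the binary encodings of $a_k,b_k\in\mathbb Q$ and $\omega_k\in\mathbb Q^d$. It is *normalized* if $\sum_k(|a_k|+|b_k|)\le1$ and every $\|\omega_k\|\le1/7$. In that case $\|D^qf(x)\|\le1$ for all $x$ and all $q\ge0$.

**Definition 2.2.** In $\mathsf{Sin\text{-}Stationary}_d$, the input is a normalized sum $f$ on $\mathbb R^d$ and a rational $\epsilon\in(0,1)$. The task is to find a rational $x$ with $\|\nabla f(x)\|\le\epsilon$.

Normalization loses nothing: replace $f$ by $f(x/R)/A$ and $\epsilon$ by $\epsilon/(AR)$ for large $A,R$. Since gradients need not be rational, membership in a class means polynomial-time reducibility to a problem in that class. Our hardness reductions decode every valid output.

Throughout, $n$ is the length of the source instance. A quantity is *moderate* if it has an efficiently computable bound $2^{\mathrm{poly}(n)}$. The following operations on sums take polynomial time:

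- adding polynomially many sums;
- multiplying constantly many sums;
- substituting a rational affine map;
- expanding a polynomial of polynomial degree in a single sinusoid.

Intermediate sums may have real amplitudes that are computable to any precision in polynomial time. We round them when needed.

## 3 PLS-completeness in three variables

**Theorem 3.1.** *For every fixed $d\ge3$, $\mathsf{Sin\text{-}Stationary}_d$ is PLS-complete. For $d=1$ it is solvable in polynomial time.*

We reduce from Iter. Its input is a circuit $C$ mapping $\{0,\dots,2^{n_0}-1\}$ to itself with $C(0)>0$. A solution is a $v$ with $C(v)>v$ and $C(C(v))\le C(v)$. This problem is PLS-complete (Morioka, 2001; see Hollender & Zampetakis, 2025).

### 3.1 A hard quotient in the plane

**Proposition 3.2.** *From an Iter instance one can construct, in polynomial time, sums $P,Q$ on $\mathbb R^2$ with $Q\ge1$ and $g=P/Q\ge1$, such that every rational $x$ with $\|\nabla g(x)\|<1$ yields a solution in polynomial time.*

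*Proof sketch.* View the first coordinate as time and the second as a point on a circle. There is no stationary point as long as all spatial critical values decrease with time. Place a cliff, rising from $-H$ to $H$, at each valid node.

One known cliff permits any change to the rest of the profile. Lower everything else to $-H$, lift it to $H$, and lower it to its new shape. During the lift the profile decreases strictly away from the cliff, so no critical value rises. We create and delete each node's cliff in this way, using the cliff of its successor. This fails only at solutions.

Each node carries a transcript of its own computation. The construction then needs only constantly many comparisons and tests of local constraints, and quotients of sums can express these. The full proof is in Appendices B.2–B.5. □

### 3.2 Division by one additional variable

**Proposition 3.3.** *Given sums $P,Q$ on $\mathbb R^k$ with $Q\ge1$ and $g=P/Q\ge1$, one can construct, in polynomial time, a sum $f$ on $\mathbb R^{k+1}$ and a rational $\epsilon>0$ such that*
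$$\|\nabla f(x,z)\|\le\epsilon\quad\Longrightarrow\quad\|\nabla g(x)\|<1.$$

*Proof sketch.* The critical value of $Q^2z^2-2\mu Pz$ in $z$ is $-\mu^2g^2$. Appendix B.6 gives a periodic version in which the maximum in $z$ performs this division as well as the minimum. □

**Corollary 3.4.**

1. *For every fixed $d\ge3$, finding an $\epsilon$-stationary point of the loss $\sum_i(\varsigma(\langle x,\xi_i\rangle)-y_i)^2$ on rational data is PLS-complete, where $\varsigma(t)=\cos2\pi t+\sin2\pi t$ and $x\in\mathbb R^d$.*
2. *Among normalized sums with at most $m$ terms, $\nabla f$ is determined by its values on $\{0,\dots,4m-1\}^d$.*

## 4 Universality in fixed dimension

With a few more variables, any efficiently computable objective can be simulated.

**Theorem 4.1 (Simulation).** *Fix $k\ge1$. Let $h$ be a $C^1$ function on $X=[0,1]^k$, or a $\mathbb Z^k$-periodic $C^1$ function on $X=\mathbb R^k$. Suppose that $|h|$, $\|\nabla h\|$ and $\mathrm{Lip}(\nabla h)$ are at most $L$, where $L\ge1$. Suppose also that a given polynomial-time program evaluates $h$ and $\nabla h$ to any requested number of bits.*

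*From this program, $L$ and $\epsilon\in(0,1)$, one can construct in polynomial time a sum $f(x,w)$ on $\mathbb R^k\times\mathbb R^{k+1}$ and a rational $\epsilon'\in(0,\epsilon]$ such that, for all $x\in X$ and all $w$,*
$$\max_c|\partial_{w_c}f(x,w)|\le\epsilon'\quad\Longrightarrow\quad\|\nabla_xf(x,w)-\nabla h(x)\|\le\epsilon.$$
*Moreover, $\pm\partial_{w_c}f>1$ whenever $w_c=\pm1/4$.*

For each $x$, the periodic function $f(x,\cdot)$ has a critical point. Approximate stationary points therefore transfer in both directions.

*Proof sketch.* Store the gate values of a circuit as the digits of one real number $w$, with earlier gates more significant. Let $G(x,w)$ read these digits and recompute every gate. Each gate is written at a finer scale than its inputs, so $G$ is a contraction in $w$. Hence $(w-G)^2$ has only one critical point in $w$, the correct transcript.

The circuit evaluates $h$ on the grid cell containing $x$. Its input is unreliable near cell boundaries, so we use $k+1$ shifted grids with one variable each. Appendix C gives the proof. □

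A point of a box is an *$\epsilon$-KKT point* if, for every $i$, we have $\partial_if\le\epsilon$ unless $x_i$ is at its lower bound, and $\partial_if\ge-\epsilon$ unless $x_i$ is at its upper bound.

**Corollary 4.2.** *For every fixed $d\ge5$, finding an $\epsilon$-KKT point of a normalized sum on a given rational box is CLS-complete.*

## 5 Conclusion

The PLS barrier for stationarity in fixed dimension survives analyticity, unit bounds on all derivatives, and an explicit Fourier expansion. Our arguments do not determine the smallest hard dimension. The complexity of $\mathsf{Sin\text{-}Stationary}_2$ remains open, as does that of the box-constrained problem in dimensions two through four.

# Appendix

## A Trigonometric smoothing

**Lemma A.1.** *Let $\psi$ be $1$-periodic and piecewise affine, with rational data, $O(1)$ pieces, and values and slopes $O(1)$. For $K\ge2$, its* smoothing *is its convolution with the probability density on $[-\frac12,\frac12]$ proportional to $\cos^{2K}\pi t$.*

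*The smoothing is an efficiently constructible sum with integer frequencies at most $K$. It lies between $\inf\psi$ and $\sup\psi$, and its derivative is $O(K)$. If $\psi$ is affine on $(\theta-\alpha,\theta+\alpha)$, then the smoothing and its first two derivatives agree with those of $\psi$ at $\theta$ up to $O(K^3e^{-K\alpha^2})$.*

*Proof.* The density is a trigonometric polynomial of degree $K$, and the derivative bound is Bernstein's inequality. The normalizing integral is $4^{-K}\binom{2K}K\ge1/(2K+1)$, and $\cos^2\pi t\le e^{-\pi^2t^2}$ on $[-\frac12,\frac12]$. So the density, extended by zero, is $C^2$, and its derivatives of order at most two are $O(K^3e^{-K\alpha^2})$ for $|t|\ge\alpha$. Being even, it reproduces affine functions. Subtract from $\psi$ its affine piece at $\theta$, and move derivatives onto the density. □

## B Proofs of the PLS-completeness result

### B.1 Membership and dimension one

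Let $D$ be a common denominator of the frequencies, so that $f$ has period $D$ in each coordinate. Use the finite grid $\delta\mathbb Z^d$ modulo $D$, where $1/\delta=\lceil1000d/\epsilon^2\rceil$. The potential is $f$, computed within $\epsilon^2/1000$.

At a grid point $x$, compute $y$ with $\|y-\nabla f(x)\|\le\epsilon/8$. If $\|y\|\le\epsilon/2$, then $x$ is a solution and we make it a sink. Otherwise
$$f(x-y)\le f(x)-\tfrac12\|y\|^2+\tfrac\epsilon8\|y\|\le f(x)-\epsilon^2/16.$$
The grid point nearest $x-y$ then has strictly smaller potential, and we make it the neighbor of $x$. This proves membership in PLS.

For $d=1$, compute values on the same grid within $\delta^2/4$. Maintain three grid points whose middle value is at most both outer values, starting with $-D,0,D$. Evaluate a grid midpoint of the longer gap. If its value is below the middle value, keep that gap with this new middle point. Otherwise let it replace the adjacent outer point.

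Every two steps shrink the interval by a constant factor. We end with $f(x\pm\delta)\ge f(x)-\delta^2/2$, so Taylor's theorem gives $|f'(x)|\le\delta\le\epsilon$.

### B.2 A source problem with local rules

**Lemma B.1.** *Iter reduces to the following problem. A set $V$ of bit strings and a subset $V^\circ$ are each specified by polynomially many constraints on at most four bits. We are given $u_*\in V$ and a map $S$, each of whose output bits depends on at most four input bits. For $u\in V^\circ$, the string $S(u)$ lies in $V$ and is lexicographically larger than $u$. Find a* terminal *string, that is, an element of $V\setminus V^\circ$.*

*Proof.* Take a circuit of fan-in two with gates $1,\dots,J$ in topological order, whose gate values include the bits of $C(v)$ and the flag $[C(v)>v]$. Let $z(v)$ list its gate values on input $v$. A string $(v,c,z,z')$ belongs to $V$ if:

- $z=z(v)$, and its flag is $1$;
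- $c=1^i0^{J-i}$ for some $0\le i\le J$;
- $z'$ agrees with $z(C(v))$ in its first $i$ positions and is zero afterwards.

The second condition says $c_{j+1}\le c_j$. The third says $z'_j=c_j\wedge\Gamma_j$, where $\Gamma_j$ applies gate $j$ to its inputs, which are earlier bits of $z'$ or output bits of $z$. So all constraints have width at most four. We take $u_*=(0,0^J,z(0),0^J)$.

A string of $V$ is terminal if $c_J=1$ and the flag of $z'$ is $0$. Its component $v$ then solves Iter.

If $c_J=0$, the map $S$ replaces each $c_j$ by $c_{j-1}$ and each $z'_j$ by $c_{j-1}\wedge\Gamma_j$, where $c_0=1$. This increases $i$ by one. If $c_J=1$, it outputs $(C(v),0^J,z',0^J)$, reading $C(v)$ from $z$. In both cases a nonterminal string of $V$ goes to a larger string of $V$. Each output bit depends on $c_J$ and at most three other bits. □

Identify each string with the integer having those **ternary** digits. This preserves order and places $V$ in $\{0,\dots,M-1\}$, where $M=3^{n_0+3J}$.

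### B.3 The lattice objective

Put $H=30M$ and $\gamma=1/(32M^2)$. A *row* is a function on the cycle of sites $b\in\{0,\dots,4M-1\}$. Block $w$ consists of the sites $4w,\dots,4w+3$. For a set $A$ of blocks and $|\beta|\le H$, the row $R[A,\beta]$ equals $(-H,-H,H,H)$ on each block of $A$ and equals $\beta$ elsewhere. For $0\le p<M$, let
$$\sigma_p(b)=\frac1{2b-8p-3}.$$
The denominators are odd and less than $8M$ in absolute value. Hence $|\sigma_p|\le1$, and $\sigma_p$ decreases by at least $\gamma$ at every step around the cycle except $4p+1\to4p+2$.

For $-M\le\tau\le M$, define
$$A_\tau=\{w\in V:w\ge|\tau|\},\qquad R_\tau=R\big[A_\tau,\ H\cdot[\tau>u_*]\big].$$
Then $R_{-M}\equiv0$ and $R_M\equiv H$. For $-M\le\tau<M$, put $u_\tau=\min(|\tau|,|\tau+1|)$. Let $p_\tau=S(u_\tau)$ if $u_\tau\in V^\circ$, and $p_\tau=0$ otherwise. Since $u_*\in V$ and $S(u)>u$,
$$u_\tau\notin V\ \Rightarrow\ R_{\tau+1}=R_\tau,\qquad u_\tau\in V^\circ\ \Rightarrow\ p_\tau\in A_\tau\cap A_{\tau+1}.\tag{1}$$

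For $0\le i\le4$, set
$$G_{5\tau+i}=\sigma_{p_\tau}+\begin{cases}R[\{p_\tau\},-H]&\text{if }u_\tau\in V^\circ,\ i\in\{1,2\},\\ R[\{p_\tau\},H]&\text{if }u_\tau\in V^\circ,\ i\in\{3,4\},\\ R_\tau&\text{otherwise.}\end{cases}$$
Extend by $G_{a+10M}=G_a+H$, and define
$$F(a,b)=G_a(b\bmod4M)-3a.$$
Since $H=30M$, the function $F$ is doubly periodic on $\mathbb Z^2$. Call the indices $a\equiv5\tau+i\pmod{10M}$ *marked* if $u_\tau$ is terminal.

**Lemma B.2.** *Consider a $3\times3$ window of consecutive lattice points with no marked first coordinate. Either $F$ decreases by at least $\gamma$ along all of its edges $a\to a+1$, or it does so along all of its edges $b\to b+1$.*

*Proof.* Call the step $5\tau+2\to5\tau+3$ a *lift* if $u_\tau\in V^\circ$. For such $\tau$, (1) gives
$$R_\tau\ge R[\{p_\tau\},-H],\qquad R[\{p_\tau\},H]\ge R_{\tau+1}.$$
Together with the first part of (1), this shows that $G_{a+1}\le G_a+2$ at every unmarked step other than a lift. This includes the end of the period, because $R_M=R_{-M}+H$. At these steps $F$ decreases by at least one, which settles windows without a lift.

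If the window contains a lift, all three of its rows have the form $\sigma_p+R[\{p\},\pm H]$ with the same $p$. If its sites include both $4p+1$ and $4p+2$, they all lie in block $p$. The three rows agree there, so $F$ decreases by three at each step in $a$. Otherwise, at each step in $b$, the row $R[\{p\},\pm H]$ does not increase and $\sigma_p$ decreases by at least $\gamma$. □

### B.4 Quotients on the lattice

A moderately bounded function $G$ on $\mathbb Z^k$ is *expressible* if, for every $r\ge1$, one can construct in time $\mathrm{poly}(n,r)$ sums $P,Q$ with
$$Q\ge1\quad\text{and}\quad|G-P/Q|\le2^{-r}\qquad\text{on }\mathbb Z^k.$$

**Lemma B.3.**

1. *Expressibility is preserved by integer affine substitutions and by constantly many additions and multiplications.*
2. *If $G$ is expressible and integer-valued, so is $[G=0]$. If in addition $G$ never vanishes, then $1/G$ is expressible.*
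3. *For moderate $N$, the functions $a\bmod N$ and $[a\bmod N<b\bmod N]$ are expressible.*
4. *The functions $1_V(u)$, $1_{V^\circ}(u)$ and $1_{V^\circ}(u)S(u)$, where $u=a\bmod M$, are expressible.*

*Proof.* (1) Use common denominators.

(2) The quotient $Q^2/(Q^2+2^rP^2)$ is within $2^{2-r}$ of $[G=0]$. If $G$ never vanishes, then $|P|\ge1/2$, and $4PQ/(4P^2)$ is within $2^{1-r}$ of $1/G$.

(3) Put $\theta=(a+\frac14)/N$ and $y=\sin2\pi\theta$. The distance from $\theta$ to $\frac12\mathbb Z$ is at least $1/(4N)$, so $|y|\ge1/N$. Let
$$\nu(y)=\prod_{j=0}^{\lceil\log_2N\rceil}(y+2^{-j})^{2r}.$$
For $y\in[1/N,1]$, every ratio $|y-2^{-j}|/(y+2^{-j})$ is at most one, and some such ratio is at most $1/3$. Therefore
$$\left|\frac{\nu(y)-\nu(-y)}{\nu(y)+\nu(-y)}-\operatorname{sign}y\right|\le2\cdot9^{-r}\qquad(1/N\le|y|\le1).$$
The denominator is at least $\nu(0)>0$ and can be rescaled. So $\operatorname{sign}y$ is expressible.

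Write $\{\cdot\}$ for the fractional part. If $y>0$, then $\{\theta\}=\{\theta+\frac14\}-\frac14$. If $y<0$, then $\{\theta\}=\{\theta-\frac14\}+\frac14$. In each case $\theta$ is at distance at least $1/4$ from the jump of the right-hand side, so Lemma A.1 applies. Selecting between the two smoothings by $\operatorname{sign}y$ expresses $a\bmod N=N\{\theta\}-\frac14$. Finally,
$$[a\bmod N<b\bmod N]=\frac{((a-b)\bmod N)-(a\bmod N)+(b\bmod N)}N.$$

(4) Let $e_j$ be the coefficient of $3^j$ in the ternary expansion of $u$, and put $\theta_j=a/3^{j+1}$. If $e_0,\dots,e_{j-1}\in\{0,1\}$, then
$$\{\theta_j\}\in[e_j/3,\ e_j/3+1/6].$$
For $e\in\{0,1,2\}$, let $\chi_e$ be a smoothing of the indicator of the arc $[e/3-\frac1{12},e/3+\frac14)$. Then $0\le\chi_e\le1$. Under the same condition on the lower digits, $|\chi_e(\theta_j)-[e_j=e]|\le\eta$, where we may take any $\eta=2^{-\mathrm{poly}(n,r)}$.

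Represent a pattern of at most four digits by the product of the corresponding $\chi_e(\theta_j)$. Let $Z\ge0$ be the sum of all $\chi_2(\theta_j)$ and of the products for all patterns forbidden in $V$. On $V$ we have $Z\le\mathrm{poly}(n)\eta$. Off $V$ we have $Z\ge1/2$: either the lowest digit equal to $2$ is detected, or all digits are read correctly and a forbidden pattern is detected.

Thus $1/(1+\eta^{-1/2}Z)$ approximates $1_V$, and the same argument applies to $V^\circ$. The integer $S(u)$ is a linear combination of polynomially many pattern indicators with moderate weights. Use the corresponding combination of products as the numerator over the denominator for $V^\circ$. The error is a moderate multiple of $\sqrt\eta$. □

**Lemma B.4.** *For $0\le i\le4$ and $0\le j\le3$, the function $F_{ij}(\tau,w)=F(5\tau+i,4w+j)$ is expressible.*

*Proof.* The representatives $\bar\tau=((\tau+M)\bmod2M)-M$ and $\bar w=w\bmod M$ are expressible by Lemma B.3, as are $[\bar\tau\ge0]$ and $[\bar\tau>u_*]$.

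If $\bar\tau\ge0$, then $u_{\bar\tau}=\tau\bmod M$, and $\bar w\ge|\bar\tau|$ means $\bar w\ge u_{\bar\tau}$. Otherwise $u_{\bar\tau}=(-\tau-1)\bmod M$, and it means $\bar w>u_{\bar\tau}$. Hence the following are expressible:
$$[\bar w\in A_{\bar\tau}],\qquad[u_{\bar\tau}\in V^\circ],\qquad p_{\bar\tau},\qquad[\bar w=p_{\bar\tau}],\qquad\frac1{8(\bar w-p_{\bar\tau})+2j-3}.$$
By its definition, $F_{ij}$ is obtained from these functions by constantly many additions and multiplications. □

### B.5 From the lattice to the plane

*Proof of Proposition 3.2.* Choose quotients $P_{ij}/Q_{ij}$ within $\gamma/4$ of $F_{ij}$, and let $\widetilde F$ be the lattice function they define. It satisfies Lemma B.2 with $\gamma/2$ in place of $\gamma$.

**Interpolation.** Let $\eta_K$ be the density of a sum of $K\ge4$ independent uniform variables on $[-\frac1{4K},\frac1{4K}]$. Put
$$\zeta_\ell=1_{[-\ell/2,\ell/2]}*\eta_K,\qquad\phi=1_{[-1/2,1/2]}*\zeta_1.$$
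The integer translates of $\phi$ form a partition of unity, as do the $\ell\mathbb Z$-translates of $\zeta_\ell$. The function $\phi$ vanishes outside $(-\frac54,\frac54)$, and $\zeta_4=\zeta_5=1$ on that interval. Define
$$g_0(x)=\sum_{a,b\in\mathbb Z}\widetilde F(a,b)\,\phi(x_1-a)\,\phi(x_2-b).$$
Since $\phi'(t)=\zeta_1(t+\frac12)-\zeta_1(t-\frac12)$,
$$\partial_1g_0(x)=\sum_{a,b}\big(\widetilde F(a+1,b)-\widetilde F(a,b)\big)\,\zeta_1(x_1-a-\tfrac12)\,\phi(x_2-b).$$
This is a convex combination of differences within the $3\times3$ window centered at a lattice point nearest $x$. The same holds for $\partial_2g_0$. Consequently,
$$\|\nabla g_0(x)\|\ge\gamma/2\quad\text{unless }x_1\text{ is within distance }2\text{ of a marked index.}\tag{2}$$

**Separating the denominators.** Set
$$\mathcal P_{ij}(x)=\sum_{\tau,w}P_{ij}(\tau,w)\,\phi(x_1-5\tau-i)\,\phi(x_2-4w-j),$$
$$\mathcal Q_{ij}(x)=\sum_{\tau,w}Q_{ij}(\tau,w)\,\zeta_5(x_1-5\tau-i)\,\zeta_4(x_2-4w-j).$$
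Then $\mathcal Q_{ij}\ge1$ everywhere. On the support of the $(\tau,w)$ term of $\mathcal P_{ij}$, it equals $Q_{ij}(\tau,w)$. Hence $g_0=\sum_{i,j}\mathcal P_{ij}/\mathcal Q_{ij}$ exactly. These forty functions have $C^1$ norms at most $K$ times a moderate quantity.

**Truncation.** For $\kappa\in\{\phi,\zeta_4,\zeta_5\}$, $\ell\in\{4,5\}$ and rational $\omega$, Poisson summation gives
$$\sum_{\tau\in\mathbb Z}e^{2\pi\mathrm i\omega\tau}\kappa(t-\ell\tau)=\frac1\ell\sum_{\xi\in(\omega+\mathbb Z)/\ell}\widehat\kappa(\xi)e^{2\pi\mathrm i\xi t}.$$
The transforms are explicit products of sinc functions, and
$$|\widehat\kappa(\xi)|\le5\left|\frac{\sin(\pi\xi/2K)}{\pi\xi/2K}\right|^K\le5(K/|\xi|)^K.$$
Keeping the $O(K)$ terms with $|\xi|\le2K$ therefore incurs a $C^1$ error $O(K^22^{-K})$.

Apply this in both coordinates to each term of $P_{ij}$ and $Q_{ij}$. Take $K$ to be a sufficiently large polynomial in $n$, and round the amplitudes. We obtain sums $\mathcal P'_{ij}$ and $\mathcal Q'_{ij}\ge1/2$ such that $g_1=\sum_{i,j}\mathcal P'_{ij}/\mathcal Q'_{ij}$ satisfies $\|\nabla g_1-\nabla g_0\|\le\gamma/4$ everywhere.

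Let $g=4g_1/\gamma+A$, with a moderate constant $A$ that makes $g\ge1$. Its twenty fractions have the common denominator $Q=\prod_{i,j}2\mathcal Q'_{ij}\ge1$. By (2), $\|\nabla g(x)\|<1$ forces $x_1$ to be within distance two of a marked index. Testing at most five indices finds a terminal string, and hence a solution of Iter. □

### B.6 Division and the reduction

*Proof of Proposition 3.3.* Put $D=Q^2$. Compute an integer $B\ge1$ bounding $|P|$, $D$, $\|\nabla P\|$ and $\|\nabla D\|$. With $s=\sin2\pi z$ and $c=\cos2\pi z$, define
$$f(x,z)=B(c^3-3c)+D(x)s^2c-2\mu P(x)s,\qquad\mu=\frac1{20B^3},\qquad\epsilon=\mu^3.$$
This is a sum, and
$$\frac{\partial_zf}{2\pi}=3(B-D)s^3+2Ds-2\mu Pc.$$
Suppose $\|\nabla f\|\le\mu^3$. The first two terms have the sign of $s$, so $|s|\le2\mu B\le1/10$ and $|c|\ge0.99$. The cubic term is then at most $24B^4\mu^3$ in absolute value. Hence
$$s=\mu(cP/D+e),\qquad|e|\le13B^4\mu^2\le1.$$

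We have $\nabla_xf=s^2c\nabla D-2\mu s\nabla P$ and $\nabla(g^2)=2(P/D)\nabla P-(P/D)^2\nabla D$. Substitution gives
$$\mu^{-2}\nabla_xf+c\nabla(g^2)=c\big(-s^2(P/D)^2+2ceP/D+e^2\big)\nabla D-2e\nabla P.$$
The right side has norm at most $70B^6\mu^2<1/5$. Thus $0.99\|\nabla(g^2)\|\le\mu+1/5\le1/4$. Since $\nabla(g^2)=2g\nabla g$ and $g\ge1$, we get $\|\nabla g\|<1$. □

*Proof of Theorem 3.1.* Appendix B.1 proves membership and the case $d=1$. Propositions 3.2 and 3.3, followed by normalization, prove hardness for $d=3$. For larger $d$, add variables on which $f$ does not depend. □

*Proof of Corollary 3.4.* (1) Every such loss is a sum, which gives membership. Conversely, replace the $k$-th term of $f$ by the two samples
$$\big(\omega_k,\,-(a_k+b_k)/4\big),\qquad\big(-\omega_k,\,-(a_k-b_k)/4\big).$$
Since $\varsigma(t)^2+\varsigma(-t)^2=2$, the resulting loss is $f$ plus a constant.

(2) This is the uniqueness argument behind Prony's method. A partial derivative of the difference of two candidates combines at most $4m$ characters $\prod_j\lambda_j^{x_j}$, where $\lambda_j=e^{2\pi\mathrm i\omega_j}$. Since $|\omega_j|\le1/7$, the value $\lambda_j$ determines $\omega_j$. Each coordinate has at most $4m$ distinct values. Evaluation on the grid is therefore a restriction of a tensor product of injective Vandermonde maps. □

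## C Proofs of the simulation result

*Proof of Theorem 4.1.* Constants may depend on $k$. By padding, we may assume that $n$ is large.

Let $N$ be the first product of initial primes that exceeds $2^{n+1}L/\epsilon$, and put $\delta=2/N$. These primes have polynomial size. All smoothings use one degree $K$, chosen last. Call a quantity *negligible* if it is at most $(2K)^{\mathrm{poly}(n)}e^{-K/\mathrm{poly}(n)}$, with polynomials independent of $K$. A sufficiently large $K=\mathrm{poly}(n)$ makes it smaller than any prescribed $(2K)^{-\mathrm{poly}(n)}$.

**Shifted grids.** For each color $c\in\{0,\dots,k\}$, put
$$y^c=x/\delta-\tfrac c{k+1}\mathbf 1,\qquad v^c=\lfloor y^c\rfloor,\qquad\alpha=\tfrac1{8(k+1)}.$$
Call $c$ *safe* at $x$ if every coordinate of $y^c$ is at distance at least $\alpha$ from $\mathbb Z$. Each coordinate is within $3\alpha$ of $\mathbb Z$ for at most one color. So at every $x$, some color has all $k$ distances at least $3\alpha$.

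Let $\chi_c$ be the product over $i$ of the smoothed indicator of $[2\alpha,1-2\alpha]$, evaluated at $y^c_i$. Set $\phi_c=\chi_c\prod_{c'<c}(1-\chi_{c'})$. Lemma A.1 gives:

- $0\le\phi_c\le1$ and $\|\nabla\phi_c\|=O(K/\delta)$;
- $\phi_c$ and its gradient are negligible where $c$ is unsafe;
- $1-\sum_c\phi_c=\prod_c(1-\chi_c)$ and its gradient are negligible everywhere.

For each color, construct a NAND circuit whose inputs are the bits $[v^c_i\equiv a\pmod q]$, for all $i$, primes $q\mid N$ and residues $a$. These bits determine the cell of $x$ modulo $2\mathbb Z^k$, which suffices for both choices of $X$. The circuit evaluates $h$ and $\nabla h$ at a point of $X$ within $O(\delta)$ of that cell. It outputs the coefficients of an affine function
$$\ell_c(x)=A_0+\sum_iA_i\,\delta\{y^c_i\}$$
that satisfies, on the part of the cell in $X$,
$$|\ell_c-h|=O(L\delta^2),\qquad\|\nabla\ell_c-\nabla h\|=O(L\delta).\tag{3}$$
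Each $A_i$ is a fixed linear combination of gate values with moderate weights. Each circuit has $J=\mathrm{poly}(n)$ gates in topological order, with $J$ independent of $K$.

Each input bit is the indicator of an arc in $y^c_i/q$. Replace it by its smoothing. Where $c$ is safe, the error is negligible.

**One variable per circuit.** Let $B$ be an even integer equal to a sufficiently large constant times $KJ$. Let $\psi$ be the smoothed indicator of $[\frac14,\frac34]$, and define the *reader* $\rho_j(t)=\psi(B^jt)$. For a fixed color, put
$$G_c(x,t)=\frac12\sum_{j=1}^JB^{-j}(1-I_jI'_j).$$
Here $I_j,I'_j$ are the inputs of gate $j$. Each is a smoothed input bit or a reader $\rho_i(t)$ with $i<j$. The sum $G_c$ has period one in $t$, and everywhere
$$0\le G_c\le1/B,\qquad|\partial_tG_c|\le\sum_jB^{-j}\,O(KB^{j-1})\le\tfrac12.\tag{4}$$

Suppose $c$ is safe at $x$. Let $e_j$ be the true gate values, and put $t^*=\frac12\sum_je_jB^{-j}$. If $|t-t^*|\le B^{-J-1}$, then $B^jt$ is within $2/B\le1/8$ of $e_j/2$ modulo one, because $B$ is even. Hence
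$$|t-t^*|\le B^{-J-1}\quad\Longrightarrow\quad\rho_j(t)-e_j\text{ and }\rho_j'(t)\text{ are negligible for all }j.\tag{5}$$
In particular, $t^*-G_c(x,t^*)$ is negligible.

Obtain $\widetilde\ell_c(x,t)$ from $\ell_c$ by replacing gate values with readers and fractional parts with their smoothings. Set
$$F(x,w)=\sum_c\phi_c(x)\,\widetilde\ell_c(x,w_c).$$

**A periodic penalty.** Let $T$ be the smoothing of the triangle wave of period two that equals $(-1)^j(t-j)$ for $|t-j|\le\frac12$, $j\in\mathbb Z$. Then $|T'|\le1$ and $|T''|=O(K)$. For large $K$, it is uniformly within $1/20$ of the triangle wave. Since $T$ has mean zero,
$$\Psi_c(x,t)=2\int_0^tT-2T(t)G_c+T'(t)G_c^2$$
is a sum. With $E_c=T-T'G_c$, differentiation gives
$$\partial_t\Psi_c=2E_c(1-\partial_tG_c)+T''G_c^2,\qquad\nabla_x\Psi_c=-2E_c\nabla_xG_c.\tag{6}$$
If $\operatorname{dist}(t,\mathbb Z)\ge1/4$, then $|T|\ge1/5$. By (4) and (6), $\partial_t\Psi_c$ then has the sign of $T$ and absolute value at least $1/10$.

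Compute $U\ge1$, of size $(2K)^{\mathrm{poly}(n)}$, bounding all $|\partial_{w_c}F|$ and $\|\nabla_xG_c\|$. Define
$$f=F+\Lambda\sum_c\Psi_c(x,w_c),\qquad\Lambda=2UB^{J+2},\qquad\epsilon'=\frac\epsilon{24(k+1)U}.$$
At $w_c=\pm1/4$ we have $\pm\partial_{w_c}f\ge\Lambda/10-U>2$.

**Stationarity forces the correct computation.** Suppose that $x\in X$ and $|\partial_{w_c}f|\le2\epsilon'$ for all $c$. Then $|\partial_t\Psi_c|\le B^{-J-2}$, so $w_c=j+t$ with $j\in\mathbb Z$ and $|t|<1/4$. At this point $(T,T',T'')$ equals $(-1)^j(t,1,0)$ up to negligible errors. Thus (4) and (6) give
$$|t-G_c(x,t)|\le2B^{-J-2}.$$
By (4), the map $t\mapsto t-G_c(x,t)$ has slope at least $1/2$. For safe $c$ it follows that $|t-t^*|\le5B^{-J-2}$, so (5) applies.

Consequently $\partial_{w_c}F$ is negligible for every color: by (5) if $c$ is safe, and because of the factor $\phi_c$ otherwise. Using (6) again gives $\Lambda|E_c|\le3\epsilon'$. Therefore
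$$\Big\|\Lambda\sum_c\nabla_x\Psi_c\Big\|\le6(k+1)U\epsilon'=\epsilon/4.$$
Up to a negligible error, we also have
$$\nabla_xF-\nabla h=\sum_{c\text{ safe}}\big((\ell_c-h)\nabla\phi_c+\phi_c(\nabla\ell_c-\nabla h)\big).$$
By (3), the right side is $O(KL\delta)=O(K2^{-n}\epsilon)$. For large $n$, we obtain $\|\nabla_xf-\nabla h\|\le\epsilon/2$.

Finally, round the amplitudes of $f$ so that its gradient changes by at most $\epsilon'$ everywhere. The rounded sum has all the stated properties. □

*Proof of Corollary 4.2.* Fearnley et al. (2022) prove that CLS = PPAD ∩ PLS. They also prove that finding an approximate KKT point on $[0,1]^2$ is CLS-hard, even when the objective $h$ and its gradient are promised to be Lipschitz and correctly evaluated in polynomial time.

Apply Theorem 4.1 to such an $h$, and consider $f$ on $[0,1]^2\times[-\frac14,\frac14]^3$. The last assertion of the theorem excludes $\epsilon'$-KKT points with $w_c=\pm\frac14$. Every $\epsilon'$-KKT point therefore satisfies $|\partial_{w_c}f|\le\epsilon'$ for all $c$. Its first two coordinates form a $2\epsilon$-KKT point of $h$. Normalizing $f$, rescaling the box and adding unused variables proves hardness for $d\ge5$.

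For membership, the projected gradient step is a Lipschitz self-map of the box that is computable to any precision. The image of an approximate fixed point is an approximate KKT point. Finding one is in PPAD by Brouwer's theorem, and in PLS by the grid argument of Appendix B.1 with projected steps. □
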